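# On the Impossibility of Continuous Memoryless Descent Methods for Nonconvex-Nonconcave Minmax Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a minmax problem one player tries to lower a cost that another player tries to raise. Such problems arise in robust control, adversarial training and generative modeling, and they are mostly attacked with adaptations of gradient descent. When there is only a minimizer, projected gradient descent on a box has three convenient properties. Its update depends continuously on the cost and on the current point. It needs no memory. Finally, from every initial point all its limit points are stationary, even if the steps are computed with summable errors. This note shows that no deterministic iteration for general smooth minmax problems has these three properties together, however much it knows about the cost and however much it computes at each step.

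A natural candidate for such a method is one in which a player anticipates the other, as in Learning with Opponent Learning Awareness (LOLA) [1]. Chinchilla [2] proposed Full LOLA as the minmax counterpart of a descent method and stated for it two theorems modeled on those for minimization [3]. One says that every limit point is stationary, and the other that isolated local minmax points capture nearby iterates. Neither holds as stated (Remark 1). This leaves the question of whether a deeper look-ahead, higher derivatives or a better merit function could produce a method for which they do hold.

Most negative results restrict what the algorithm may do. They concern approximations of the gradient descent ascent flow [4], algorithms that avoid a certain type of stationary point [5], or players who ignore each other's payoffs [6]. Complexity lower bounds [7, 8] exclude fast convergence, but not convergence.

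The closest results are those of Milionis et al. [9] and Soleymani et al. [10], which allow arbitrary continuous dynamics. Both use a game whose solution set contains a loop, and both require every solution to be a fixed point. Convergent dynamics do exist for each nondegenerate finite game [9]. Moreover, the property excluded in [10], uniform attraction to the whole solution set, already fails for gradient descent in minimization, as its authors point out. The obstruction below occurs among problems with finitely many stationary points, lets the algorithm converge to any of them, and is absent from minimization.

**Statement of Contributions:** Section 2 introduces a family of quartic costs and the class of deterministic, time-invariant algorithms that depend continuously on the cost. Section 3 presents the obstruction and Section 4 its consequences. Our main result, Theorem 1, is that on a box every such algorithm without memory has, for some cost in the family, a run with summable errors and a nonstationary limit point. One variable per player is enough. The result extends to unconstrained problems if the algorithm is attracted to one specific saddle point. With errors tending to zero, it also extends to a class of memories that includes momentum and AdaGrad.

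As corollaries, continuous memoryless algorithms cannot have a merit function for every cost, and no payoff-continuous memoryless dynamics converges to Nash equilibrium in all finite games under summable errors. Theorem 2 shows, without any errors, that no continuous algorithm whose fixed points are stationary has a general Capture Theorem. Theorem 3 gives a positive counterpart on compact convex sets: with exact steps and an infinite planning horizon, the minimizer alone can make every limit point stationary. The proofs are collected in the Appendix.

**Notation:** We write $v'$ for the transpose of $v$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\Pi_{\mathcal X}$ for the projection onto $\mathcal X$. A *full orbit* of a map $F$ is a sequence $\{s^k\}_{k\in\mathbb Z}$ with $s^{k+1}=F(s^k)$. The union of the full orbits contained in a set $K$ is denoted by $\operatorname{Inv}K$.

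## 2 Problem statement

Fix $n,m\geqslant1$ and consider

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y). \tag{1}$$

We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. In the *box case* $\mathcal Z=[-1,1]^n\times[-1,1]^m$, and in the *unconstrained case* $\mathcal Z=\mathbb R^n\times\mathbb R^m$.

### 2.1 A family of quartic costs

**Definition 1 (Stationary point)** *A point $z^*=(x^*,y^*)\in\mathcal Z$ is stationary if*

$$(x-x^*)'\nabla_xf(z^*)\geqslant0\quad\text{and}\quad(y-y^*)'\nabla_yf(z^*)\leqslant0\qquad\forall(x,y)\in\mathcal Z.$$

*An interior stationary point is nondegenerate if its Hessian is invertible.* □

Every local minmax in the sense of [11] is stationary. We will ask the algorithms only for stationarity, and only on the compact family

$$\mathcal F=\Big\{f(z)=\tfrac14\sum_iz_i^4+\tfrac12z'Hz-b'z\ :\ H=H',\ \|H\|\leqslant4,\ \|b\|\leqslant1\Big\}. \tag{2}$$

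Each $f\in\mathcal F$ has finitely many stationary points. Indeed, on each face of $\mathcal Z$ the first order conditions equate the cube of every free coordinate to an affine function, and such a system has finitely many solutions.

We denote by $f_*$ the member of $\mathcal F$ with $H=\operatorname{diag}(I_n,-4I_m)$ and $b=0$. On the box it is strongly convex in $x$ and strongly concave in $y$, so the origin is its only stationary point there.

### 2.2 Continuous algorithms

**Definition 2 (Continuous algorithm)** *Let $\mathcal U$ be a non-empty compact convex subset of a Euclidean space and let $\mathcal S=\mathcal Z\times\mathcal U$. A continuous algorithm on a family of polynomials assigns to each cost $f$ a map $T_f:\mathcal S\to\mathcal S$, with $T_f(s)$ jointly continuous in $s$ and the coefficients of $f$. It has no memory if $\mathcal U$ is a single point.* □

We say that the state $s=(z,u)$ lies *over* $z$, and we denote by $R_f(z)$ the set of fixed points of $T_f$ over $z$. The definition covers:

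1. Gradient descent ascent and extragradient with constant steps.
2. Unconstrained LOLA and Full LOLA with constant steps and any finite look-ahead.
3. Newton type methods with continuous regularization.
4. The time-one map of a continuous-time method that depends continuously on the cost.

The update need not be local or computable. It may use the whole function $f$ and may jump across $\mathcal Z$.

**Definition 3 (Runs and capture)** *A run for the cost $f$ is a sequence $s^k=(z^k,u^k)\in\mathcal S$, $k\geqslant0$. Its errors are $e^k=\|s^{k+1}-T_f(s^k)\|$. The algorithm captures $z$ for $f$ if $R_f(z)$ is a single, asymptotically stable fixed point.* □

We use two assumptions. Both are void for an algorithm without memory on the box.

**Assumption 1** *If the algorithm has memory, then for every $f\in\mathcal F$:*

*(a) every full orbit that stays over interior stationary points is constant;*

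*(b) for every interior stationary point $z$, the set $R_f(z)$ is connected or empty.* □

Momentum and the moving averages of Adam, clipped to a compact set, decay geometrically while the gradient vanishes. They are therefore zero along any full orbit as in (a), and $R_f(z)$ is a single state. For AdaGrad every value of the accumulator is at rest, so $R_f(z)$ is convex.

**Assumption 2** *In the unconstrained case, the algorithm captures the origin for $f_*$.* □

Without constraints some such condition is needed. The costs (2) are coercive, so minimizing in both variables would otherwise count as a solution.

**Remark 1 (Full LOLA)** *Take $f(x,y)=xy-x^2/2$ on $\mathbb R^2$. The origin is a local minmax and the only stationary point. The steps $1/4$ for $x$ and $1/2$ for $y$ satisfy the conditions of Theorem 1 of [2] with $L_x=L_y=2$. The look-ahead cost is $f(x,y+x/2)=xy$, so Full LOLA reads*

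$$x^{k+1}=x^k-y^k/4,\qquad y^{k+1}=y^k+x^{k+1}/2 .$$

*This iteration preserves $4x^2-xy+2y^2$. No orbit other than the constant one approaches the origin, contrary to Theorems 1 and 3 of [2].* □

**Remark 2 (Minimization)** *Gradients in $\mathcal F$ are $7$-Lipschitz on the box. For minimization, the continuous algorithm $T_f(z)=\Pi_{\mathcal Z}(z-\nabla f(z)/7)$ satisfies $f(T_f(z))\leqslant f(z)-\frac72\|T_f(z)-z\|^2$. Since $f$ is Lipschitz, summing this inequality shows that every limit point of a run with summable errors is stationary.* □

## 3 Obtaining the obstruction

We first describe the idea for $n=m=1$. Suppose that an algorithm converges on all of $\mathcal F$ in spite of errors. It is attracted to the saddle point of $f_*$. As the cost is deformed, an isolated stationary point cannot lose its attraction without creating orbits that small errors turn into cycles. The algorithm is therefore attracted to all the saddles reached by such deformations, whatever their orientation.

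Now take a cost with a local maximum at the origin and two saddles $\pm a$ close to it. The origin lies on the border between two basins of attraction, and so it has two sides. Rotate the quadratic part of the cost by half a turn. The cost returns to itself, while $a$ and $-a$, and with them the two sides, are exchanged.

However, the Hessians at the origin are negative definite, and negative definite matrices form a convex set. The loop of costs can thus be shrunk to a constant loop while the origin stays nondegenerate, and a constant loop exchanges nothing. In minimization this contradiction does not arise, because the point between two minima has an indefinite Hessian and the loop cannot be shrunk.

The precise statement is the following, where $\Gamma_f$ plays the role of the states to which the algorithm may converge.

**Proposition 1 (Obstruction)** *Consider a continuous algorithm on $\mathcal F$ that satisfies Assumption 2. There are no sets $\Gamma_f\subset\mathcal S$, $f\in\mathcal F$, with the following three properties, in which $z$ is any interior stationary point of $f$.*

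*(i) Every state of $\Gamma_f$ lies over a stationary point of $f$.*

*(ii) The part $\Gamma_f(z)$ of $\Gamma_f$ over $z$ is empty, a single state, or a compact connected set of fixed points.*

*(iii) If $K\subset\mathcal S$ is compact and $K\cap\Gamma_f\subset\Gamma_f(z)$, then $\operatorname{Inv}K\subset\Gamma_f(z)$.* □

The proof uses the Conley index [12, 13], which [9] applied to a single game and which we apply to a loop of games. Loops of problems that permute the solutions also underlie McMullen's theorem on rational root-finding algorithms [14]. Levitt and Ortner [15] showed how singularities of the eigenvector field of the Hessian obstruct particular saddle search methods.

## 4 Asymptotic convergence

Our main result shows that the behavior in Remark 2 is lost as soon as both players are present.

**Theorem 1 (No convergence under errors)** *Consider a continuous algorithm on $\mathcal F$ that satisfies Assumptions 1 and 2. There are a cost $f\in\mathcal F$ and a bounded run with $e^k\to0$ such that $\{z^k\}$ has a nonstationary limit point. If at most one fixed point lies over each interior stationary point, as is the case without memory, then $\sum_ke^k$ can be made smaller than any given positive number.* □

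The theorem does not assert that an exact orbit fails to converge, and the cost it produces may be exceptional. The failure does spread at any fixed precision $\delta>0$. By continuity, a tail of the same run has errors at most $\delta$ for all costs close enough to $f$, and its limit point remains nonstationary for them.

The first corollary involves no errors. It rules out the usual way of designing and analyzing a descent method, even when the merit function may depend on the cost in an arbitrary way.

**Corollary 1 (No merit function)**

*(a) Consider a continuous algorithm on $\mathcal F$ without memory that satisfies Assumption 2. For some $f\in\mathcal F$, no continuous function $W$ satisfies $W(T_f(z))\leqslant W(z)$ for all $z$, with strict inequality at all nonstationary points.*

*(b) In the box case, let $d_f(z)$ be continuous in $(f,z)$, Lipschitz in $z$ and zero at stationary points, with $z+d_f(z)\in\mathcal Z$. For some $f\in\mathcal F$, no continuously differentiable $W$ satisfies $d_f(z)'\nabla W(z)<0$ at all nonstationary points.* □

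Part (b) concerns the directions alone, so it applies even if the step sizes are selected discontinuously, as in Armijo backtracking.

The impossibility theorem of Hart and Mas-Colell [6] assumes that the dynamics are uncoupled. If convergence has to survive summable errors, continuity in the payoffs can replace that assumption.

**Corollary 2 (Finite games)** *Consider games with twelve players and two actions each. Let an update of the mixed strategy profile depend continuously on the current profile and on the payoffs of all the players. Then some game has a run with summable errors and a limit point that is not a Nash equilibrium.* □

We turn to local convergence. In minimization, gradient descent with small steps captures every local minimum that is an isolated stationary point, degenerate or not [3]. Particular gradient methods are known to be unstable at some local minmax points [16]. The next result applies to all continuous algorithms. Let $q(z)=\|x\|^2-\|y\|^2$ and

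$$g(z)=x_1y_1(x_1^2-y_1^2)+x_1^6-y_1^6+\sum_{i\geqslant2}x_i^2-\sum_{j\geqslant2}y_j^2 . \tag{3}$$

We have $g(0,y)<g(0,0)<g(x,0)$ for all nonzero $x$ and $y$, so the origin is both a local and a global minmax of $g$. The proof will show that it is the only stationary point with $\|z\|\leqslant1/3$.

**Theorem 2 (No Capture Theorem)** *Consider a continuous algorithm on the polynomials of degree at most six, all of whose fixed points lie over stationary points. It cannot capture the origin both for $q$ and for $g$.* □

The proof adapts an idea from finite games, where the index of an equilibrium is independent of the dynamics [17] and restricts its stability [18].

Opponent awareness does recover stationarity of all limit points if the minimizer plans its entire sequence in advance. The maximizer keeps its projected ascent step. The minimizer arranges that each of its actions is a descent step from its *next* action.

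**Theorem 3 (Infinite look-ahead)** *Let $\mathcal X$ and $\mathcal Y$ be any non-empty compact convex sets, let $\nabla f$ be $L$-Lipschitz, let $\alpha,\beta\in(0,1/L]$, and let $v$ be the value of (1). For every $y^0\in\mathcal Y$ there is a sequence with*

$$\begin{aligned}x^{k}&=\Pi_{\mathcal X}\big(x^{k+1}-\alpha\nabla_xf(x^{k+1},y^k)\big)\\ y^{k+1}&=\Pi_{\mathcal Y}\big(y^k+\beta\nabla_yf(x^{k+1},y^k)\big)\end{aligned} \tag{4}$$

*and $f(x^k,y^k)\leqslant v$ for all $k\geqslant0$. All its limit points are stationary, and*

$$\sum_{k\geqslant0}\Big(\frac{\|x^{k+1}-x^k\|^2}{2\alpha}+\frac{\|y^{k+1}-y^k\|^2}{2\beta}\Big)\leqslant v-\min_{x\in\mathcal X}f(x,y^0). \tag{5}$$

□

Solving for one variable forward in time and for the other backward is the classical Lyapunov-Perron device for stable manifolds. Theorem 3 is an existence statement for exact steps. It provides neither an efficient way to compute the plan nor any tolerance to errors.

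## 5 Conclusion

Minimization has continuous memoryless methods that converge in spite of summable errors. Minmax optimization has none, already for quartic costs on a square. The reason is topological, so neither look-ahead nor additional information about the cost can remove it while the update remains continuous.

Methods that use discrete switching and a prescribed initial point [19], or restarts and random exploration [20], lie outside Definition 2. We leave open whether a continuous deterministic algorithm can escape Theorem 1 with a memory that violates Assumption 1, for instance by keeping a discrete label while at rest.

## Appendix - Proofs of Theorems

We begin with the standard tools. Let $F$ be a continuous self-map of a locally compact metric space, with interiors taken relative to that space. A compact set $K$ is *isolating* if $\operatorname{Inv}K\subset\operatorname{int}K$, and *trapping* if $F(K)\subset\operatorname{int}K$. A trapping set remains trapping under small perturbations of $F$. An *attractor* is a non-empty compact set $A=F(A)$ with a neighborhood whose iterates approach $A$ uniformly. An asymptotically stable fixed point is an attractor.

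If $K$ is compact and $F(K)\subset K$, the sets $F^k(K)$ decrease to $\operatorname{Inv}K$. Hence $\operatorname{Inv}N$ is an attractor for every non-empty trapping set $N$. Conversely, an attractor $A$ equals $\operatorname{Inv}N$ for arbitrarily small trapping neighborhoods $N$. One can take small sublevel sets of $\sup_{k\geqslant0}\frac{k+1}{k+2}\operatorname{dist}(F^k(s),A)$.

Let $\check H^*$ denote Čech cohomology with rational coefficients. The Conley index for continuous maps [13] assigns to $I=\operatorname{Inv}K$, for $K$ isolating, a shift equivalence class of self-maps of pointed spaces. Taking reduced cohomology and then the direct limit under the self-map gives a graded vector space $CH^*(I)$, which does not depend on $K$. We use four facts.

**(F1)** If $F_t$ is a homotopy and $K$ is isolating for every $t$, then $CH^*(\operatorname{Inv}K)$ is independent of $t$ up to isomorphism [13].

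**(F2)** If $Q\subset N$ are trapping sets, with $Q$ possibly empty, then $\overline{N\setminus Q}$ is isolating and

$$CH^*\big(\operatorname{Inv}\overline{N\setminus Q}\big)\cong\varinjlim\big(\check H^*(N,Q),F^*\big).$$

Indeed, replacing both sets by the closures of their interiors gives a filtration pair in the sense of [13]. The direct limit is unchanged, since $F$ maps the old pair into the new one.

**(F3)** If $N$ is trapping and $A=\operatorname{Inv}N$ consists of fixed points, then restriction gives $\varinjlim(\check H^*(N),F^*)\cong\check H^*(A)$. This is the continuity of Čech cohomology [21], since the inverse limit of $(N,F)$ is $A$.

**(F4)** A continuous surjection between compact metric spaces whose fibers have the cohomology of a point induces an isomorphism in $\check H^*$ (Vietoris-Begle theorem [21]).

Until the end of the proof of Proposition 1, suppose that sets $\Gamma_f$ with properties (i)–(iii) exist. Let $z$ be an interior stationary point. By (ii), and by (iii) applied to $\{z\}\times\mathcal U$, the set $R_f(z)$ is either empty or equal to $\Gamma_f(z)$, in which case it is connected. Moreover,

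$$K\text{ compact},\quad K\cap\Gamma_f\subset\Gamma_f(z)\quad\Longrightarrow\quad\operatorname{Inv}K\subset R_f(z). \tag{6}$$

Call $(f,z)$ a *sink* if $R_f(z)$ is an attractor of $T_f$ with the cohomology of a point. Call a continuous path $(f_t,z_t)$, $t\in[0,1]$, a *branch* if for some $r>0$ the closed ball of radius $r$ around $z_t$ always lies in the interior of $\mathcal Z$ and has $z_t$ as its only stationary point. By the inverse function theorem and compactness, every path of nondegenerate stationary points is a branch.

**Lemma 1 (Sinks persist)** *If one pair on a branch is a sink, then all of them are.* □

*Proof.* Write $T_t=T_{f_t}$ and $R_t=R_{f_t}(z_t)$. Fix $t_0$ and let $K=D\times\mathcal U$, where $D$ is the closed ball of radius $r/2$ around $z_{t_0}$. For $t$ near $t_0$, (6) shows that $K$ is isolating with $\operatorname{Inv}K=R_t$. By (F1), $CH^*(R_t)$ is locally constant in $t$, so it is the cohomology of a point for all $t$. By (F2) and (F3), it remains to show that the set of $t$ for which $R_t$ is an attractor is open and closed. Note that a limit of fixed points is a fixed point, so every neighborhood of $R_{t_0}$ contains $R_t$ for $t$ near $t_0$.

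Suppose that $R_{t_0}$ is an attractor, and take a trapping neighborhood $N\subset K$. For $t$ near $t_0$, the set $N$ is still trapping and contains $R_t$. Hence $R_t=\operatorname{Inv}N$ is an attractor.

Now suppose that $t_j\to t_0$ and that each $R_{t_j}$ is an attractor. Then $R_{t_0}$ is non-empty. Take a compact neighborhood $K_1\subset\operatorname{int}K$ of $R_{t_0}$. There is an integer $\tau$ such that, for all large $j$, every orbit segment $s^{-\tau},\dots,s^{\tau}$ of $T_{t_j}$ in $K$ has $s^0\in K_1$. Otherwise a limit of longer and longer segments would be a full orbit of $T_{t_0}$ in $K$ with $s^0\notin\operatorname{int}K_1$.

Let $V$ be the open $\eta$-neighborhood of $R_{t_0}$ in $\mathcal S$. It is connected because $R_{t_0}$ is connected and $\mathcal S$ is convex. For $\eta$ small and $j$ large, $V$ contains $R_{t_j}$, and $T_{t_j}^k(V)\subset K_1$ for $0\leqslant k\leqslant\tau$.

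Let $V_j$ be the set of points of $V$ whose forward orbit under $T_{t_j}$ stays in $K$. It is non-empty and closed in $V$. By the choice of $\tau$, such an orbit in fact stays in $K_1\subset\operatorname{int}K$. It also approaches $R_{t_j}$, so after finitely many steps it enters the interior of a trapping set contained in $K$. Nearby orbits therefore stay in $K$ as well. Thus $V_j$ is open, and $V_j=V$.

Letting $j\to\infty$, all forward orbits of $T_{t_0}$ that start in $V$ stay in $K$. The closure of their union is compact and forward invariant, so its iterates decrease to $R_{t_0}$. Hence $R_{t_0}$ is an attractor. ■

We next construct the loop of costs. Let $v_\theta$ and $w_\theta$ be the unit vectors of the $(x_1,y_1)$ plane with components $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. For $|\epsilon|,|c|\leqslant1$ define the member of $\mathcal F$

$$f_{\theta,\epsilon,c}(z)=\tfrac14\sum_iz_i^4+\tfrac12\sum_{i\geqslant2}x_i^2-\tfrac12\sum_{j\geqslant2}y_j^2-\tfrac12(w_\theta'z)^2-\tfrac\epsilon2(v_\theta'z)^2-c\,v_\theta'z. \tag{7}$$

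For $c=0$ it is even in $z$ and $\pi$-periodic in $\theta$.

**Lemma 2 (Two sinks that are exchanged)** *There is a closed ball $B$ around the origin, in the interior of $\mathcal Z$, with the following properties for all $\theta$.*

*(a) The origin is the only stationary point of $f_{\theta,0,0}$ in $B$, and it is a sink.*

*(b) For all small $\epsilon>0$, the stationary points of $f_{\theta,\epsilon,0}$ in $B$ are the origin and two nondegenerate sinks $\pm a_\theta$. The point $a_\theta$ is continuous in $\theta$ and $a_{\theta+\pi}=-a_\theta$.* □

*Proof.* The components of $\nabla f_{\theta,\epsilon,c}$ orthogonal to $v_\theta$ do not involve $\epsilon$ or $c$. Their Jacobian at the origin is invertible on the orthogonal complement of $v_\theta$. By the implicit function theorem, their zeros near the origin form an odd analytic curve $z_\theta(\xi)=\xi v_\theta+O(\xi^3)$, parametrized by $\xi=v_\theta'z$. This holds uniformly in $\theta$ by compactness. The remaining equation is

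$$\psi_\theta(\xi)=\epsilon\xi+c,\qquad \psi_\theta(\xi):=\sum_i v_{\theta,i}\,z_{\theta,i}(\xi)^3=(\cos^4\theta+\sin^4\theta)\,\xi^3+O(\xi^5). \tag{8}$$

By the Schur complement formula, a solution is nondegenerate exactly when $\partial_\xi\psi_\theta(\xi)\neq\epsilon$.

Choose the radius $r$ of $B$ so small that this description is valid in $B$ and $\partial_\xi^2\psi_\theta>0$ on $(0,r]$. On that interval $\psi_\theta(\xi)/\xi$ increases strictly from zero and is smaller than $\partial_\xi\psi_\theta(\xi)$. For $c=0$ and $\epsilon\leqslant0$, the only solution of (8) is therefore $\xi=0$. For $c=0$ and small $\epsilon>0$, there are exactly two more solutions $\pm\xi_\theta$. They satisfy $0<\xi_\theta=O(\sqrt\epsilon)$ and $\partial_\xi\psi_\theta(\xi_\theta)>\epsilon$. Put $a_\theta=z_\theta(\xi_\theta)$. Since $v_{\theta+\pi}=-v_\theta$, we have $a_{\theta+\pi}=-a_\theta$.

The pair $(f_*,0)$ is a sink. In the unconstrained case this is Assumption 2. In the box case, (6) applied to $K=\mathcal S$ gives $\operatorname{Inv}\mathcal S=R_{f_*}(0)$. Since $\mathcal S$ is trapping and convex, this set is an attractor, and by (F3) it has the cohomology of a point.

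Starting from $f_*$, change $H$ linearly to $\operatorname{diag}(I_n,-I_m)$, which gives $f_{0,-1,0}$. Next vary $\theta$, and then increase $\epsilon$ from $-1$ to $0$. With $z_t=0$ this is a branch. By Lemma 1, $(f_{\theta,\epsilon,0},0)$ is a sink for all $\epsilon\in[-1,0]$, which proves (a).

For (b), the point $z_\theta(\xi)$ is stationary for $f_{\theta,\lambda,c}$ when $c=\psi_\theta(\xi)-\lambda\xi$. Start at $(\lambda,\xi)=(\epsilon,\xi_\theta)$. First decrease $\lambda$ to $-\epsilon$, and then decrease $\xi$ to zero. Along this path $|c|\leqslant2\epsilon\xi_\theta\leqslant1$ and $\partial_\xi\psi_\theta(\xi)>\lambda$. It is thus a branch from $(f_{\theta,\epsilon,0},a_\theta)$ to the sink $(f_{\theta,-\epsilon,0},0)$. Lemma 1 shows that $a_\theta$ is a sink, and so is $-a_\theta=a_{\theta+\pi}$. ■

**Proposition 1 (Obstruction)** *For a continuous algorithm on $\mathcal F$ that satisfies Assumption 2, there are no sets $\Gamma_f$ with properties (i)–(iii).* □

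*Proof.* Suppose that they exist. Let $\mathbb T=\mathbb R/\pi\mathbb Z$. We compare the *turning loop* $\omega(\theta)=\theta$ with the *constant loop* $\omega(\theta)=0$. For either one define, on $\mathbb T\times\mathcal S$,

$$F_\epsilon(\theta,s)=\big(\theta,\,T_{f_{\omega(\theta),\epsilon,0}}(s)\big).$$

*Step 1: two attractors.* Let $M$ be the set of fixed points of $F_0$ over $\mathbb T\times\{0\}$. For small $\epsilon>0$, let $A$ be the set of fixed points of $F_\epsilon$ over

$$\Sigma=\{(\theta,\pm a_{\omega(\theta)}):\theta\in\mathbb T\}.$$

Both sets are compact. By Lemma 2 and (F4), the projections $M\to\mathbb T$ and $A\to\Sigma$ induce isomorphisms in cohomology.

We claim that $A$ is an attractor of $F_\epsilon$. Given $(\theta,z)\in\Sigma$, choose a small trapping neighborhood $P\subset\mathcal S$ of the fixed points over $z$. For all angles in a small closed interval $J$ around $\theta$, the set $P$ is still trapping, and its only states over stationary points lie over the point of $\Sigma$ near $z$. By (6), the iterates of $J\times P$ decrease to a subset of $A$. Finitely many such products cover a neighborhood of $A$, which proves the claim. The same argument shows that $M$ is an attractor of $F_0$.

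*Step 2: a trapping pair.* Let $K=\mathbb T\times B\times\mathcal U$. For $F_0$, Lemma 2(a) and (6) give $\operatorname{Inv}K=M$. Choose a trapping neighborhood $N\subset K$ of $M$. For all sufficiently small $\epsilon\geqslant0$, the set $N$ is trapping for $F_\epsilon$. By compactness, it also contains in its interior the set $\operatorname{Inv}K$ of $F_\epsilon$. Fix such an $\epsilon>0$ that works for both loops and in Lemma 2(b).

Choose a trapping neighborhood $Q\subset N$ of $A$ with $\operatorname{Inv}Q=A$. Let $C$ be the set of fixed points of $F_\epsilon$ over $\mathbb T\times\{0\}$. It lies in $N$, and it misses $Q$ because it misses $\operatorname{Inv}Q$. Each $\theta$-fiber of $\overline{N\setminus Q}$ is a compact subset of $B\times\mathcal U$ that avoids $\Gamma_f(\pm a_{\omega(\theta)})=R_f(\pm a_{\omega(\theta)})$. Hence (6) gives $\operatorname{Inv}\overline{N\setminus Q}=C$.

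*Step 3: the index of $C$.* The maps $F_\epsilon$ and $F_0$ are homotopic as self-maps of $N$. By (F3) and Step 1,

$$\varinjlim\big(\check H^*(N),F_\epsilon^*\big)\cong\check H^*(M)\cong\check H^*(\mathbb T),\qquad \varinjlim\big(\check H^*(Q),F_\epsilon^*\big)\cong\check H^*(A)\cong\check H^*(\Sigma).$$

The classes in the first limit are pulled back by the projection to $\mathbb T$, which $F_\epsilon$ preserves. Restriction from $N$ to $Q$ therefore corresponds to $\rho^*$, where $\rho:\Sigma\to\mathbb T$ is the two-sheeted covering. Direct limits preserve exactness, so the sequence of the pair $(N,Q)$ and (F2) give the exact sequence

$$\check H^0(\mathbb T)\xrightarrow{\rho^*}\check H^0(\Sigma)\longrightarrow CH^1(C)\longrightarrow\check H^1(\mathbb T)\xrightarrow{\rho^*}\check H^1(\Sigma).$$

The last map is injective for both loops. Thus $\dim CH^1(C)$ is the number of components of $\Sigma$ minus one. For the turning loop $\Sigma$ is connected, because $a_{\theta+\pi}=-a_\theta$. For the constant loop it consists of two circles. Therefore

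$$CH^1(C)=0\ \text{ for the turning loop},\qquad CH^1(C)\cong\mathbb Q\ \text{ for the constant loop}. \tag{9}$$

*Step 4: the contradiction.* Join the two loops by the costs

$$(1-t)f_{\theta,\epsilon,0}+t\,f_{0,\epsilon,0}\in\mathcal F,\qquad t\in[0,1].$$

The origin is stationary for all of them. Its Hessian is block diagonal. The $(x_1,y_1)$ block is a convex combination of negative definite matrices, and the other block is $\operatorname{diag}(I_{n-1},-I_{m-1})$. The origin is thus always nondegenerate, and one closed ball $D$ around it contains no other stationary point for any $(\theta,t)$.

By (6), $\mathbb T\times D\times\mathcal U$ is isolating throughout the resulting homotopy of maps. At each end it isolates the corresponding set $C$. By (F1) the two indices are isomorphic, which contradicts (9). ■

The next lemma connects property (iii) to convergence under errors.

**Lemma 3 (Closing an orbit with errors)** *Let $F:\mathcal S\to\mathcal S$ be continuous and $K\subset\mathcal S$ compact. Let $\Gamma$ be empty, a single state, or a compact connected set of fixed points. Let $G\subset\mathcal S$ contain every limit point of every bounded run of $F$ whose errors tend to zero. If every full orbit in $K\cap G$ lies in $\Gamma$, then $\operatorname{Inv}K\subset\Gamma$. When $\Gamma$ has at most one point, it suffices that $G$ contain the limit points of the bounded runs with summable errors.* □

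*Proof.* The limit set of a forward orbit in $K$ is a non-empty union of full orbits in $K\cap G$, so it lies in $\Gamma$. Let $\{s^k\}$ be a full orbit in $K$. It therefore has a limit point $p_+\in\Gamma$ as $k\to+\infty$. Its set of limit points as $k\to-\infty$ is non-empty, closed and forward invariant. That set contains the limit set of a forward orbit, and hence a point $p_-\in\Gamma$.

For $\delta>0$ we build a finite run from $s^0$ back to $s^0$ with errors at most $\delta$. Follow the orbit until the next iterate is within $\delta$ of $p_+$, and jump to $p_+$. Move inside the connected set of fixed points $\Gamma$ to $p_-$, in steps of length at most $\delta$. Then jump to some $s^{-k}$ within $\delta$ of $p_-$, and follow the orbit to $s^0$. If $\Gamma$ is a single state, jump directly to $s^{-k}$ instead of $p_+$. This makes just one error, of size at most $2\delta$.

Concatenate these loops with $\delta=2^{-j}$, $j=1,2,\dots$. The resulting run is bounded and visits $s^0$ infinitely often. Its errors tend to zero, and they are summable if $\Gamma$ is a single state. Hence $s^0\in G$. The same holds for every $s^k$, so the orbit lies in $K\cap G$ and thus in $\Gamma$. ■

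**Theorem 1 (No convergence under errors)** *Under Assumptions 1 and 2, a continuous algorithm on $\mathcal F$ has, for some cost, a bounded run with $e^k\to0$ and a nonstationary limit point. If at most one fixed point lies over each interior stationary point, $\sum_ke^k$ can be made arbitrarily small.* □

*Proof.* Suppose that no such run exists, where in the second case we consider only summable errors. Let $G$ be the set of states over stationary points of $f$. Without memory, put $\Gamma_f=G$. With memory, let $\Gamma_f$ consist of the sets $R_f(z)$ for interior stationary $z$, together with all states over stationary points on the boundary. Properties (i) and (ii) hold, by Assumption 1(b) when there is memory.

Let $K$ be as in (iii), and take a full orbit in $K\cap G$. Without memory it lies in $K\cap\Gamma_f\subset\Gamma_f(z)$. With memory it lies over interior stationary points, because $K$ contains no state over a stationary point on the boundary. It is then constant by Assumption 1(a), so again it lies in $\Gamma_f(z)$.

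Lemma 3 now gives (iii), which contradicts Proposition 1. Finally, a convergent sum of errors becomes arbitrarily small when an initial part of the run is dropped. ■

**Corollary 1 (No merit function)** *For every memoryless algorithm as in (a), and every direction field as in (b), some $f\in\mathcal F$ has no merit function of the stated kind.* □

*Proof.* For (a), suppose that every $f$ has such a function $W$, and let $\Gamma_f$ be the set of stationary points. Properties (i) and (ii) hold. Take a full orbit $\{z^k\}$ in a compact set that contains no stationary point other than $z$. The sequence $W(z^k)$ is monotone and bounded. Every limit point $p$ at either end therefore satisfies $W(T_f(p))=W(p)$, so $p=z$. It follows that $W(z^k)$ is constant, and hence every $z^k$ is stationary and equal to $z$. This is (iii), which contradicts Proposition 1.

For (b), let $T_f$ be the time-one map of $\dot z=d_f(z)$. Solutions are unique, stay in $\mathcal Z$ and depend continuously on $(f,z)$, so this is a continuous algorithm. A function $W$ as in (b) would satisfy the conditions of (a) for it. ■

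**Corollary 2 (Finite games)** *Every update of mixed profiles for twelve-player, two-action games that is continuous in the profile and the payoffs has, for some game, a run with summable errors and a limit point that is not a Nash equilibrium.* □

*Proof.* Label the actions $\pm1$ and identify a mixed strategy with its mean in $[-1,1]$. Take $f\in\mathcal F$ in the box case with $n=m=1$. Write $p=(x,x_2,x_3,y,y_2,y_3)$ and define

$$\begin{aligned}\phi_1&=x\,x_2x_3+H_{11}x+H_{12}y-b_1,&\phi_2&=x_2-x,&\phi_3&=x_3-x,\\ \phi_4&=-(y\,y_2y_3+H_{12}x+H_{22}y-b_2),&\phi_5&=y_2-y,&\phi_6&=y_3-y.\end{aligned}$$

For $j=1,\dots,6$, player $j$ chooses $p_j$ and receives $-p_j\mu_j$, while player $6+j$ chooses $\mu_j$ and receives $\mu_j\phi_j(p)$. These payoffs are affine in each variable. They therefore define a finite game, which depends continuously on $f$.

At a Nash equilibrium, $\phi_j>0$ forces $\mu_j=1$ and then $p_j=-1$. Likewise $\phi_j<0$ forces $p_j=1$. For $j=2,3,5,6$ these conditions give $x_2=x_3=x$ and $y_2=y_3=y$. For $j=1,4$ they then say that $(x,y)$ is stationary for $f$. Over an interior stationary point every $p_j$ is interior, which forces $\mu=0$, and that profile is an equilibrium. So exactly one equilibrium lies over each interior stationary point.

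Regard the ten coordinates other than $(x,y)$ as memory, and let $\Gamma_f$ be the set of Nash equilibria. We have verified (i) and (ii). If the corollary were false, Lemma 3 with $G=\Gamma_f$ would give (iii), contradicting Proposition 1. ■

**Theorem 2 (No Capture Theorem)** *A continuous algorithm on the polynomials of degree at most six, whose fixed points lie over stationary points, cannot capture the origin both for $q$ and for $g$.* □

*Proof.* Let $D$ be an open ball whose closure lies in the interior of $\mathcal Z$ and whose boundary contains no stationary point of $f$. The fixed point index $i(f,D)$ of $T_f$ on $D\times\mathcal U$ is then defined. It is additive and invariant under such deformations of $f$ [22].

An asymptotically stable fixed point has index one. To see this, extend the map as $T_f\circ\Pi_{\mathcal S}$ and take a small trapping neighborhood that is a finite union of cubes. A high iterate maps it into a ball contained in it, so the Lefschetz number is one.

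Suppose that the origin is captured for $q$, so that it has index one. Let $z$ be any interior stationary point of a polynomial of degree at most six whose Hessian has $n$ positive and $m$ negative eigenvalues. Scale the non-quadratic Taylor terms at $z$ to zero, move $z$ to the origin, and deform the Hessian to that of $q$ through matrices of the same inertia. The point remains nondegenerate throughout, so its index is also one.

Now let $D$ be the ball of radius $1/3$ around the origin, and put $\zeta=x_1+\mathrm iy_1$. Define

$$g_{t,c}=\operatorname{Im}\big(\zeta^4/4-c\zeta\big)+t(x_1^6-y_1^6)+\sum_{i\geqslant2}x_i^2-\sum_{j\geqslant2}y_j^2,$$

so that $g=g_{1,0}$. The gradient of $\operatorname{Im}\zeta^4/4$ has norm $|\zeta|^3$, while that of $x_1^6-y_1^6$ has norm at most $6|\zeta|^5$. For $t\in[0,1]$, the origin is therefore the only stationary point of $g_{t,0}$ in $\overline D$.

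For $0\leqslant c\leqslant1/64$, the stationary points of $g_{0,c}$ in $\overline D$ are given by $\zeta^3=c$, with the other coordinates zero. They have norm at most $1/4$. For $c>0$ there are three of them. At each one the $(x_1,y_1)$ block of the Hessian is nonzero and traceless, so the Hessian has $n$ positive and $m$ negative eigenvalues. Hence

$$i(g,D)=i(g_{0,0},D)=i(g_{0,1/64},D)=3 .$$

If the origin were captured for $g$, this index would be one. ■

**Theorem 3 (Infinite look-ahead)** *On compact convex sets, with $\nabla f$ $L$-Lipschitz and $\alpha,\beta\in(0,1/L]$, every $y^0$ starts a sequence that satisfies (4), (5) and $f(x^k,y^k)\leqslant v$, and all of whose limit points are stationary.* □

*Proof.* Let $\bar x$ minimize $\max_{y\in\mathcal Y}f(\cdot,y)$. Fix a horizon $h$ and set $x^h=\bar x$. Given $(x^0,\dots,x^{h-1})\in\mathcal X^h$, the second line of (4) determines $y^1,\dots,y^h$ continuously. The right-hand side of the first line then defines a continuous self-map of $\mathcal X^h$. By Brouwer's theorem it has a fixed point, which solves (4) for $0\leqslant k<h$.

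Both $x^k$ and $y^{k+1}$ are projected gradient steps from the point $(x^{k+1},y^k)$. The descent lemma [3] gives

$$f(x^k,y^k)+\frac{\|x^{k+1}-x^k\|^2}{2\alpha}\leqslant f(x^{k+1},y^k)\leqslant f(x^{k+1},y^{k+1})-\frac{\|y^{k+1}-y^k\|^2}{2\beta}. \tag{10}$$

In particular $f(x^k,y^k)\leqslant f(\bar x,y^h)\leqslant v$ for all $k\leqslant h$.

Let $h\to\infty$ along a diagonal subsequence on which each $(x^k,y^k)$ converges. The limit satisfies (4), (10) and $f(x^k,y^k)\leqslant v$ for every $k$. Summing (10) gives (5), so the steps tend to zero. Passing to the limit in (4), every limit point is fixed by both projected gradient steps, which is equivalent to stationarity. ■
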